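# Finding Invariant Features with Quasi-Polynomially Many Tests in Faithful DAGs under Random Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant prediction (Peters et al., 2016) looks for features given which an outcome has the same conditional law in every environment. Its general algorithms search all $2^p$ feature sets, and Wu et al. (2025) proposed variational inference as a way around that search. We determine how much search is needed when the unknown intervention targets are random.

Let the variables follow an arbitrary unknown directed acyclic graph (DAG) without hidden variables. Suppose that each feature's mechanism is altered independently with a fixed probability $\rho\in(0,1)$, and that invariances are faithful to the graph. With one observational and one interventional environment,
$$p^{(1+o(1))\log p/\log(1/\rho)}$$
exact invariance tests recover, with high probability, the largest invariant set, the output of invariant causal prediction, and all targets. No functional form or sparsity is assumed. Among algorithms that only evaluate invariance scores, the exponent is optimal, including its constant. Order $\log p$ environments make the number of tests polynomial, and $o(\log p)$ do not.

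The algorithm treats the features as auxiliary outcomes, and this is necessary. On some instances of the same model, every method that only evaluates population scores for the outcome itself needs $2^p/\mathrm{poly}(p)$ evaluations. This includes variational inference with any family.

## 1 Introduction

Features whose relation to an outcome is stable across environments support both causal conclusions and prediction under distribution shift. A central obstacle to finding them is the size of the search. Invariant causal prediction (ICP; Peters et al., 2016) tests every subset of the $p$ features, and the exact posterior of Wu et al. (2025) scores every subset. Gu et al. (2025) proved that the linear version of the problem is NP-hard with two environments. Existing ways around the search require additional structure, such as additive shifts or a small Markov blanket.

Wu et al. leave a more hopeful possibility open. In their simulations, each environment intervenes on a random fraction of the features, and a variational algorithm that evaluates few subsets often succeeds. Their theory shows that heterogeneity speeds up posterior contraction. It does not address whether heterogeneity makes the invariant features easier to find.

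We answer this question for random intervention targets on any faithful DAG. The answer depends on which scores an algorithm may evaluate. If it scores only the outcome of interest, it can improve on exhaustive search by at most a polynomial factor in the worst case. If it may also score the features as outcomes, the cost is quasi-polynomial with just two environments. The gene study of Wu et al. takes every gene in turn as the outcome. Our result says that solving these problems together can be almost exponentially cheaper than solving one of them alone.

The reason is that every mechanism spared by an intervention has invariant sets of its own. Once one is found, we can ask which additional variables destroy it. The answers reveal part of the causal order, which shortens the search for the next spared mechanism. We prove that this process can stall only at a long stretch of targets, of a kind that is rare in every graph.

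Our contributions, all for faithful DAGs without hidden variables, are the following.

1. We give an algorithm that uses only invariance tests and recovers the targets, the largest invariant set and the ICP set.
2. For a fixed target probability, we show that it needs quasi-polynomially many tests with two environments and polynomially many with order $\log p$ environments.
3. We prove a lower bound that allows exact real-valued scores. It matches the exponent for two environments, and also for $o(\log p)$ environments when $\rho\ge 1/2$.
4. We prove a $2^p/\mathrm{poly}(p)$ lower bound for methods that score only the outcome.

Appendix A discusses earlier work and identifies the ideas we borrow.

## 2 Method

### 2.1 Data from multiple environments

Let $V$ consist of $p$ features and an outcome $y$. Environment $0$ is observational, and environments $1,\dots,m$ are interventional. In environment $e$, the vector $X=(X_v)_{v\in V}$ has law $P_e$.

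**Assumption 1 (Shared graph).** There are a DAG $G$ on $V$ and target sets $T_1,\dots,T_m\subseteq V\setminus\{y\}$ such that each $P_e$ has density $\prod_v p_e(x_v\mid x_{\mathrm{pa}(v)})$. For $v\notin T_e$, the factor of $v$ is the same in environments $e$ and $0$.

The graph and the targets are unknown. The factorization used by Wu et al. is the case of a complete graph in which every feature is a target.

For $F\subseteq\{0,\dots,m\}$ with $|F|\ge2$, draw a label $\mathsf e$ uniformly from $F$ and then draw $X\sim P_{\mathsf e}$. The *invariance score* of $S\subseteq V\setminus\{v\}$ for $v$ is
$$\mu_F(v\mid S)=I(X_v;\mathsf e\mid X_S).$$
This is the expected Kullback–Leibler divergence between the per-environment and pooled conditionals. For $v=y$ and all environments, it is the quantity $\mu(z)$ that governs the posterior of Wu et al.

Write $\mu_e=\mu_{\{0,e\}}$. We call $S$ *$e$-invariant for $v$* if $\mu_e(v\mid S)=0$, and a *test* reports whether this holds. Let $G_e$ be $G$ with an added source $\star$ whose children are $T_e$. Under Assumption 1, $S$ is $e$-invariant for $v$ whenever it d-separates $v$ from $\star$ in $G_e$. We assume the converse.

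**Assumption 2 (Faithful invariances).** If $S$ is $e$-invariant for $v$, then $S$ d-separates $v$ from $\star$ in $G_e$.

This is the part of ordinary faithfulness that concerns the environment. In discrete models, for example, it holds for almost all parameters (Meek, 1995).

An *invariant set* is a set that is $e$-invariant for $y$ for every $e$. Under the two assumptions this is equivalent to having score zero when all environments are pooled, because a path from $\star$ uses only one of its edges. Define
$$S^+=\text{the union of all invariant sets},\qquad S^-=\text{their intersection}.$$
The set $S^-$ is the population output of ICP and consists of parents of $y$. The set $S^+$ is itself invariant (Appendix C.2), so it is the most informative invariant set.

With known distributions and a prior of full support, the posterior of Wu et al. tends to the prior restricted to invariant sets. Its limiting inclusion probabilities therefore equal one exactly on $S^-$ and zero exactly outside $S^+$. Under their uniqueness assumption, both sets equal the true invariant features.

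### 2.2 An algorithm for finding invariant features

The sets $\mathrm{An}(\cdot)$ and $\mathrm{De}(\cdot)$ of ancestors and descendants in $G$ include their arguments. A set $B$ is *ancestral* if $\mathrm{An}(B)=B$. For $v\notin T_e$, put
$$M_e(v)=V\setminus\big(\{v\}\cup \mathrm{De}(\mathrm{ch}(v)\cap T_e)\big).$$
If $S$ is $e$-invariant for $v$, its *breakers* are
$$D_e(v,S)=\{j\notin S\cup\{v\}: S\cup\{j\}\text{ is not $e$-invariant for }v\}.$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Fix $e$ and $v$, and let "invariant" mean $e$-invariant for $v$.*

*(a) If $B\ni v$ is ancestral, then $B\setminus\{v\}$ is invariant if and only if neither $v$ nor any child of $v$ in $B$ belongs to $T_e$.*

*(b) If $v\in T_e$, no set is invariant. Otherwise $M_e(v)$ is invariant and contains every invariant set. Every other invariant set remains invariant after the addition of some node.*

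*(c) If $S\ni t$ is invariant and $S\not\subseteq\mathrm{An}(\{v,t\})$, then $S\setminus\{j\}$ is invariant for some $j\in S\setminus\{t\}$.*

*(d) If $S$ is invariant, then $D_e(v,S)$ is closed under taking descendants.*

*(e) Suppose $v\notin\mathrm{An}(t)$ and $S\subseteq \mathrm{An}(\{v,t\})$ is invariant. A proper descendant $u$ of $v$ is a breaker whenever $\mathrm{An}(u)\setminus\mathrm{An}(\{v,t\})$ meets $T_e$.*

The proof is in Appendix B.

The algorithm maintains an ordered partition of $V$. Let $K(v)$ be the block containing $v$, and let $A(v)$ be the union of the earlier blocks. Given a budget $k\ge1$, the *candidates* for $v$ are the sets $A(v)\cup R$, where $R\subseteq K(v)\setminus\{v\}$ either has at most $k$ elements or equals $K(v)\setminus\{v\}$. Test results are cached.

**Algorithm 1.** Start with the single block $V$ and with all pairs $(v,e)$ unsolved. While some unsolved pair $(v,e)$ has a candidate that is $e$-invariant for $v$, do the following.

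1. *Grow.* Add nodes to the candidate one at a time, preserving invariance, until none can be added. Store the result as $\hat M_e(v)$ and mark $(v,e)$ solved.
2. For every $t\in\hat M_e(v)$:
   - *Shrink.* Starting from $\hat M_e(v)$, delete nodes other than $t$ one at a time, preserving invariance, until none can be deleted. Call the result $S_t$.
   - *Split.* Compute $D=D_e(v,S_t)$. Replace every block $K$ by $K\setminus D$ followed by $K\cap D$, and discard empty blocks.

When the loop ends, put $\hat M(v)=\bigcap_e\hat M_e(v)$ for each $v$ that is solved in all environments. Return the following three outputs, or report failure if $\hat M(y)$ is undefined.

- $\hat T_e=\{v:(v,e)\text{ is unsolved}\}$ for each $e$.
- $\hat S^+=\hat M(y)$.
- $\hat S^-$, the intersection of all invariant sets of the form $B\setminus\{j\}$ or $B\cap\hat M(j)$. Here $B$ ranges over the final candidates for $y$ and $j$ over the features. The second form is used when $\hat M(j)$ is defined.

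On a complete graph, the algorithm can move along the causal order by guessing the run of targets before each spared node. Its cost is then governed by the longest run. The main task of the analysis is to find the right substitute for a run in an arbitrary graph.

## 3 Theory

We first give a deterministic guarantee, then evaluate it for random targets, and then show that it is optimal. The proofs are in Appendix C.

**Definition 1 (Gaps).** For a proper ancestor $t$ of $u$, the *gap* between them is
$$Z(t,u)=\mathrm{An}(u)\setminus\big(\mathrm{An}(t)\cup\{u\}\big).$$
A gap $Z$ is *ordered* if, for every $e$, each node of $Z\cap T_e$ is an ancestor of each node of $Z\setminus T_e$. Let $\kappa$ be the largest size of an ordered gap contained in some $T_e$. Let $\kappa_y$ be the largest size of an ordered gap of the form $Z(t,y)$. An empty maximum is zero.

**Theorem 1 (Exact recovery).** *Under Assumptions 1 and 2, Algorithm 1 makes $O(m(p+1)^{k+3})$ tests. If $k>\kappa$, then $\hat T_e=T_e$ for all $e$ and $\hat S^+=S^+$. If also $k>\kappa_y$, then $\hat S^-=S^-$.*

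The computation per test is polynomial. The stored sets are correct for every budget, so $S^+$ can be found without knowing $\kappa$: increase $k$ until all pairs $(y,e)$ are solved.

**Assumption 3 (Random targets).** Given $G$, the events $\{j\in T_e\}$, over features $j$ and environments $e\ge1$, are independent and have probability $\rho$.

The mechanisms may be chosen adversarially after the targets are drawn, subject to Assumptions 1 and 2. Put
$$\bar\rho=\max(\rho,1-\rho),\qquad \gamma=\log(1/\rho)+(m-1)\log(1/\bar\rho).$$

**Theorem 2 (Upper bound).** *Suppose Assumptions 1–3 hold.*

*(a) Fix $\rho\in(0,1)$ and $\varepsilon>0$. There is $k_0=k_0(\rho,\varepsilon)$ such that, with budget $k=\lceil(1+\varepsilon)\log p/\gamma\rceil+k_0$, all three outputs are correct with probability tending to one as $p\to\infty$, uniformly over $G$ and $m$. The number of tests is at most*
$$m\,p^{(1+\varepsilon)\log p/\gamma+O_{\rho,\varepsilon}(1)}.$$

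*(b) If $m=1$ and $\rho\le p^{-\alpha}$ for a fixed $\alpha>0$, the constant budget $k=\lfloor1/\alpha\rfloor+1$ recovers $T_1$ and $S^+$ with probability tending to one.*

Part (a) allows the outcome to have linearly many parents and children, and the intervention to have linearly many targets. Its bound is polynomial when $m$ is of order $\log p$.

For the lower bounds we give algorithms more information than a test provides. A *score algorithm* is an adaptive, possibly randomized procedure that accesses the instance only through exact values of $\mu_F(v\mid S)$. Its computation is unrestricted.

**Theorem 3 (Lower bounds).** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. For every $p$ and $m$, there is a random instance on finite alphabets that satisfies Assumptions 1–3 and in which every nonzero score $\mu_e$ is $\Omega(1/(mp^2))$. In each of the following cases, a score algorithm outputs an invariant set for this instance with probability $o(1)$ as $p\to\infty$.*

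*(a) We have $m=o(\log p)$, and the algorithm makes at most $p^{(1-\varepsilon)\log p/(m\log(1/\rho))}$ evaluations.*

*(b) We have $m\le p$, and the algorithm makes at most $2^p/p^{C}$ evaluations, all with $v=y$. Here $C$ depends only on $\rho$.*

When $m=1$ or $\rho\ge1/2$, we have $\gamma=m\log(1/\rho)$, so the two theorems meet.

**Corollary 1 (Sharp exponent).** *Fix $\rho\in(0,1)$. Suppose that $m=1$, or that $\rho\ge1/2$ and $m=o(\log p)$. Consider score algorithms that find an invariant set with probability at least $1/2$ for every graph and choice of mechanisms satisfying Assumptions 1–3. The least number of evaluations that such an algorithm needs is*
$$p^{(1+o(1))\,\frac{\log p}{m\log(1/\rho)}}.$$

Wu et al. observe that more environments and a larger intervention fraction both speed up contraction. Corollary 1 shows that they have opposite effects on the worst-case search. More environments make it cheaper. A larger fraction makes it more expensive, because fewer spared mechanisms remain to guide it.

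Theorem 3(b) covers the population version of ICP and the variational algorithm of Wu et al. run on exact population scores. A richer variational family, another gradient estimator or a Markov chain over subsets would still be a score algorithm with $v=y$.

**Extension to finite samples.** Fix an order for the choices in Algorithm 1. A run on data then agrees with the exact run whenever the tests made in the exact run are answered correctly. In particular, any consistent tests give consistent outputs under the conditions of Theorem 1.

For Gaussian data we can use the fitted likelihood ratio of Wu et al. Regress $X_v$ on $X_S$ and an intercept in environment $0$, in environment $e$, and in the two pooled. Let the mean squared residuals be $\hat\sigma_0^2$, $\hat\sigma_e^2$ and $\hat\sigma^2_{\rm pool}$. The normalized log likelihood ratio is
$$\hat\mu=\tfrac12\log\frac{\hat\sigma^2_{\rm pool}}{\hat\sigma_0\hat\sigma_e},$$
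and we write $\bar\mu$ for its population version.

**Theorem 4 (Gaussian samples).** *Let each $P_e$ be a nondegenerate Gaussian law from which we have $n$ independent observations. Suppose every nonzero $\bar\mu$ among the tests of the exact run is at least $\lambda\in(0,1]$. Accept invariance when $\hat\mu<\lambda/4$. There is a universal $C$ such that, if*
$$n\ge C\,\big(p+\log((m+1)/\delta)\big)/\lambda,$$
*then the run on data equals the exact run with probability at least $1-\delta$.*

The margin $\lambda$ plays the role of $\mu_{\min}$ in Wu et al., but it also involves the auxiliary outcomes.

## 4 Discussion

In a faithful DAG with random targets, invariant features can be found without an exponential search. The information that shortens the search lies in the invariances of the other variables, which methods built around a single outcome do not examine.

The results have three main limitations.

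1. Faithfulness is needed for all variables, and its quantitative version can be demanding (Uhler et al., 2013). We prove no lower bound on $\lambda$. The conditioning sets can also be large, so few tests need not mean few samples in nonparametric models.
2. The lower bounds concern access through scores, and the instances have large alphabets. They do not exclude faster algorithms that exploit a parametric form.
3. For $\rho<1/2$ and $1<m=o(\log p)$, the upper and lower exponents differ by a factor bounded in terms of $\rho$.

Hidden confounding is the most natural next question.

## References

T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.

J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 2024.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

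A. Ghassami, S. Salehkaleybar, N. Kiyavash, and K. Zhang. Learning causal structures using regression invariance. *NeurIPS*, 2017.

Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

C. Heinze-Deml, J. Peters, and N. Meinshausen. Invariant causal prediction for nonlinear models. *Journal of Causal Inference*, 2018.

H. Hu, Z. Li, and A. Vetta. Randomized experimental design for causal graph discovery. *NeurIPS*, 2014.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

P. Mogensen, N. Thams, and J. Peters. Invariant ancestry search. *ICML*, 2022.

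R. Perry, J. von Kügelgen, and B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 2016.

N. Pfister, E. Williams, J. Peters, R. Aebersold, and P. Bühlmann. Stabilizing variable selection and regression. *Annals of Applied Statistics*, 2021.

D. Rothenhäusler, P. Bühlmann, and N. Meinshausen. Causal Dantzig. *Annals of Statistics*, 2019.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.

J. Tian, A. Paz, and J. Pearl. Finding minimal d-separators. Technical report, UCLA, 1998.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.

B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Scalable intervention target estimation in linear models. *NeurIPS*, 2021.

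R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

Z. Wang, Y. Hu, P. Bühlmann, and Z. Guo. Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850, 2024.

L. Wu, M. Yin, Y. Wang, J. P. Cunningham, and D. M. Blei. Bayesian invariance modeling of multi-environment data. arXiv:2506.22675, 2025.

X. Zhang, R. Mazumder, and A. Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.

## A Related works

**Invariant prediction.** Peters et al. (2016), Heinze-Deml et al. (2018) and Fan et al. (2024) enumerate feature sets. Zhang et al. (2026) use mixed-integer programming. Rothenhäusler et al. (2019) and Wang et al. (2024) obtain efficient methods for linear models with additive interventions. Gu et al. (2025) prove worst-case hardness and give a relaxation that is exact under additional structure. Our results do not conflict with their hardness theorem, which has no randomness in the targets.

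Mogensen et al. (2022) characterize $S^-$ when the graph is known, and the last step of our proof of Theorem 1 follows their characterization. The role of descendants of targeted children, which defines $M_e(v)$, is from Pfister et al. (2021).

**Invariance of many variables.** Ghassami et al. (2017) and Perry et al. (2022) use the invariances of all variables to learn causal structure. The closest algorithm to ours is that of Varıcı et al. (2021) for linear models. It uses nodes with no targeted ancestor to divide the variables into ordered classes, and then searches each class exhaustively. This is exponential in the worst case. Algorithm 1 uses every spared node to refine the partition, and needs only small subsets of each block.

**The number of independence tests.** Shiragur et al. (2024) and Franquesa Monés et al. (2026) learn ancestral sets through conditional independence tests. The latter recover the essential graph with $p^{O(s)}$ tests and prove a $2^{\Omega(s)}$ lower bound, where $s$ is the size of its largest undirected clique. Random interventions are known to break up large cliques (Hu et al., 2014). For constant $\rho$, these facts suggest another route to a quasi-polynomial bound, given general independence tests and full faithfulness. We use only invariance tests and their faithfulness, and we determine the optimal exponent.

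**Borrowed tools.** Proposition 1(c) is a version of a result of Tian et al. (1998). The idea behind Proposition 1(d) appears in Claassen and Heskes (2011) and Franquesa Monés et al. (2026). Lemma 3 uses the secret sharing scheme of Ito et al. (1987).

## B Additional details for Section 2

We use the moralization criterion of Lauritzen et al. (1990). Restrict $G_e$ to $\mathrm{An}(S\cup\{v\})\cup\{\star\}$, join any two parents of a common child, and drop directions. Call the result the *moral graph for $S$*. Then $S$ d-separates $v$ from $\star$ if and only if this graph has no path between them that avoids $S$. We call such a path *open*.

The criterion has an immediate consequence:

(∗) Adding a node of $\mathrm{An}(S\cup\{v\})\setminus\{v\}$ to $S$ preserves invariance, since the moral graph is unchanged.

**Proof of Proposition 1.**

(a) The only nodes of the moral graph outside the conditioning set are $v$ and $\star$. They are adjacent exactly when $v\in T_e$ or they have a common child in $B$.

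(b) If $v\in T_e$, then $v$ and $\star$ are always adjacent. Suppose $v\notin T_e$. The set $M_e(v)\cup\{v\}$ is ancestral, so $M_e(v)$ is invariant by (a). If $S$ contains a descendant of some $c\in\mathrm{ch}(v)\cap T_e$, then $c$ lies in the moral graph and makes $v$ and $\star$ adjacent. Hence every invariant set lies in $M_e(v)$.

Let $S\subsetneq M_e(v)$ be invariant. If $S\cup\{v\}$ is not ancestral, enlarge $S$ by (∗). Otherwise add the first node of $M_e(v)\setminus S$ in a topological order. Together with $v$, the new set is an ancestral subset of $M_e(v)\cup\{v\}$, so (a) applies.

(c) Let $j$ be the last node of $S\setminus\mathrm{An}(\{v,t\})$ in a topological order, and put $S'=S\setminus\{j\}$. The node $j$ is not an ancestor of any node in $\mathrm{An}(\{v,t\})$. Being last, it is not an ancestor of any other node of $S'$ either. Thus the moral graph for $S'$ omits $j$ and is a subgraph of the moral graph for $S$. An open path for $S'$ would therefore be open for $S$.

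(d) Let $j$ be a breaker and let $j'$ be a proper descendant of $j$. By (∗), $j\notin\mathrm{An}(S\cup\{v\})$. Hence $j'\notin\mathrm{An}(S\cup\{v,j\})$, and an open path for $S\cup\{j\}$ avoids $j'$. That path also lies in the moral graph for $S\cup\{j'\}$, so $j'$ is a breaker.

(e) Put $B=\mathrm{An}(\{v,t\})$ and choose $a\in T_e\cap\mathrm{An}(u)\setminus B$. No descendant of $a$ lies in $B$, because $B$ is ancestral. No proper descendant of $v$ lies in $B$, because $v\notin\mathrm{An}(t)$. Directed paths $\star\to a\to\dots\to u$ and $v\to\dots\to u$ therefore avoid $S$. Here $a=u$ is allowed.

The penultimate nodes of the two paths are parents of $u$ in $G_e$. They are equal or adjacent in the moral graph for $S\cup\{u\}$. Joining the paths there gives a walk from $\star$ to $v$ that avoids $S\cup\{u\}$. ∎

## C Additional theory and proofs

### C.1 Preliminary lemmas

Fix a topological order of $G$. Three facts hold throughout Algorithm 1.

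- By Proposition 1(b), a solved pair has $v\notin T_e$ and $\hat M_e(v)=M_e(v)$.
- By Proposition 1(c), each shrunken set satisfies $t\in S_t\subseteq\mathrm{An}(\{v,t\})$.
- Every union of initial blocks is ancestral. Indeed, a split creates initial unions of the form $A\cup((A\cup K)\setminus D)$, where $A$ and $A\cup K$ were initial unions before. The set $V\setminus D$ is ancestral by Proposition 1(d), and unions and intersections of ancestral sets are ancestral.

**Lemma 1.** *Consider the final partition. Let $u$ be a node such that $(w,e)$ is solved whenever $w$ is a proper ancestor of $u$ and $w\notin T_e$. Suppose that*
$$R(u)=\big(\mathrm{An}(u)\cap K(u)\big)\setminus\{u\}$$
*is nonempty, and let $t$ be its first node. Then $Z=Z(t,u)$ is ordered and $|Z|\ge|R(u)|-1$. Moreover, if $u$ has a child in $K(u)\cap T_e$, then $Z\subseteq T_e$.*

**Proof.** No other node of $R(u)$ is an ancestor of $t$, so $R(u)\setminus\{t\}\subseteq Z$.

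Fix $e$ and $w\in Z\setminus T_e$. The pair $(w,e)$ is solved. Since $t$ is not a descendant of $w$, we have $t\in M_e(w)$. The algorithm therefore formed a set $S_t$ with $t\in S_t\subseteq\mathrm{An}(\{w,t\})$ and split all blocks by $D=D_e(w,S_t)$. We have $t\notin D$, and blocks are never merged. Since $t\in K(u)$,
$$K(u)\cap D=\emptyset. \tag{1}$$

In particular $u\notin D$. By Proposition 1(e), every node of $T_e\cap\mathrm{An}(u)$ lies in $\mathrm{An}(\{w,t\})$. Nodes of $Z$ are not ancestors of $t$, so every node of $Z\cap T_e$ is an ancestor of $w$. This proves that $Z$ is ordered.

Now suppose $c\in K(u)\cap T_e$ is a child of $u$ and some $w\in Z\setminus T_e$ exists. Then $c$ is a proper descendant of $w$ and a target outside $\mathrm{An}(\{w,t\})$. Proposition 1(e) gives $c\in D$, contradicting (1). ∎

A union bound over all pairs $(t,u)$ would lose a factor of two in the exponent. The next lemma avoids that loss.

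**Lemma 2.** *For every $u$ and $k\ge1$, there is a family of at most $k+1$ sets of size $k$, depending only on $G$, such that every gap $Z(t,u)$ of size at least $k$ contains one of them.*

**Proof.** List the proper ancestors of $u$ in reverse topological order as $a_1,a_2,\dots$. If $i>k$, then $Z(a_i,u)\supseteq\{a_1,\dots,a_k\}$. For each $i\le k$ with $|Z(a_i,u)|\ge k$, choose one $k$-element subset of that gap. ∎

The last lemma realizes arbitrary monotone set functions as invariance scores.

**Lemma 3.** *Let $h_1,\dots,h_m:2^V\to\{0,\dots,L\}$ be nondecreasing. There are laws $P_0,\dots,P_m$ with a common finite support such that*
$$\mu_F(v\mid S)=\frac{c_{|F|}}{mL}\sum_{e\in F\setminus\{0\}}\big(h_e(S\cup\{v\})-h_e(S)\big), \tag{2}$$
*where $c_{|F|}>0$ depends only on $|F|$.*

**Proof.** In every environment, draw $J=(e,i)$ uniformly from $\{1,\dots,m\}\times\{1,\dots,L\}$. Then draw a bit $\xi$ with mean $3/4$ if the current environment is $e$, and mean $1/2$ otherwise.

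Let $\Gamma_J=\{S:h_e(S)\ge i\}$, which is closed under taking supersets. If $\emptyset\in\Gamma_J$, distribute no bits. Otherwise, independently for each $S\in\Gamma_J$, give one bit to each member of $S$, uniformly at random subject to their sum modulo two being $\xi$. Let $X_v$ consist of $J$ and the bits given to $v$. The support is the same in all environments.

Fix a nonempty $S$ and condition on $J=(e,i)$. If $h_e(\emptyset)<i\le h_e(S)$, then $X_S$ determines $\xi$. If $i>h_e(S)$, then $S$ misses a member of every set in $\Gamma_J$, so its bits are uniform and independent of $\xi$. If $i\le h_e(\emptyset)$, it has no bits.

The label $\mathsf e$ is independent of $J$ and affects $X$ only through $\xi$. Given $J=(e,i)$, its mutual information with $\xi$ is a constant $c_{|F|}>0$ if $e\in F$, and zero otherwise. Therefore
$$I(X_S;\mathsf e)=\frac{c_{|F|}}{mL}\sum_{e\in F\setminus\{0\}}\big(h_e(S)-h_e(\emptyset)\big).$$
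This also holds for $S=\emptyset$. The chain rule gives (2). ∎

### C.2 Proof of Theorem 1

**Number of tests.** Each node belongs to at most $p+1$ distinct blocks during the run, and $A(v)$ changes only when $K(v)$ does. Each block gives the node at most $(p+1)^k+1$ candidates. Candidate tests therefore number $O(m(p+1)^{k+2})$.

Growing, shrinking and splitting take $O(p^3)$ tests for each of at most $m(p+1)$ solved pairs. Computing $\hat S^-$ takes $O(m(p+1)^{k+1})$ tests. Since $k\ge1$, the total is $O(m(p+1)^{k+3})$.

**Targets.** For any node $u$, the set $A(u)\cup K(u)$ is ancestral and so contains $\mathrm{An}(u)$. Hence
$$A(u)\cup R(u)\cup\{u\}=A(u)\cup\mathrm{An}(u). \tag{3}$$
This set is ancestral. It contains no child of $u$, because $A(u)$ is ancestral and omits $u$.

Suppose some pair $(u,e)$ with $u\notin T_e$ remains unsolved, and take the first such $u$. By (3) and Proposition 1(a), $A(u)\cup R(u)$ is $e$-invariant for $u$. It cannot be a candidate, so $|R(u)|>k$.

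The set $(A(u)\cup K(u))\setminus\{u\}$ is a candidate, so it is not $e$-invariant for $u$. By Proposition 1(a), $u$ has a child in $K(u)\cap T_e$. Lemma 1 now gives an ordered gap of size at least $k$ inside $T_e$. This contradicts $k>\kappa$. Thus $\hat T_e=T_e$ for all $e$.

**The largest invariant set.** By Proposition 1(b), $\hat S^+=\bigcap_eM_e(y)$ contains every invariant set. Together with $y$, it is ancestral and contains no targeted child of $y$. It is invariant by Proposition 1(a), so it equals $S^+$.

**The ICP set.** Suppose also that $k>\kappa_y$. Lemma 1 gives $|R(y)|\le\kappa_y+1\le k$. Hence $B=A(y)\cup R(y)$ is a final candidate. By (3), $B\cup\{y\}$ is ancestral and contains no child of $y$.

Clearly $\hat S^-\supseteq S^-$. For each feature $j\notin S^-$, we exhibit an invariant set on the algorithm's list that omits $j$.

If $j\notin\mathrm{pa}(y)$, take $B\setminus\{j\}$. In its moral graph the neighbors of $y$ are the parents of $y$, and all of them are conditioned on.

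If $j\in\mathrm{pa}(y)$, consider an invariant set that omits $j$. Its moral graphs contain $\mathrm{An}(y)$ and the edge between $j$ and $y$, so $j$ is not adjacent to $\star$ in any of them. Thus neither $j$ nor a child of $j$ in $\mathrm{An}(y)$ is a target in any environment. It follows that $\hat M(j)$ is defined and $\mathrm{An}(y)\subseteq\hat M(j)\cup\{j\}$. The set
$$(B\cup\{y\})\cap(\hat M(j)\cup\{j\})$$
is ancestral, contains $j$ and $y$, and contains no targeted child of either. Conditioning on $B\cap\hat M(j)$ leaves only $j$, $y$ and $\star$, and $\star$ is adjacent to neither of the others. So $B\cap\hat M(j)$ is invariant and omits $j$. ∎

### C.3 Proof of Theorem 2

Fix a set of $k$ features. If it lies in an ordered gap, then in every environment its targets form an initial segment in the topological order. In one environment this has probability
$$\theta_k=\sum_{i=0}^k\rho^i(1-\rho)^{k-i}\le(k+1)\bar\rho^{\,k}.$$
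The gaps that define $\kappa$ and $\kappa_y$ do not contain $y$. Lemma 2 and independence across environments therefore give
$$\Pr(\kappa\ge k)\le(p+1)(k+1)\,m\,\rho^k\theta_k^{m-1},\qquad \Pr(\kappa_y\ge k)\le(k+1)\theta_k^m. \tag{4}$$

(a) Let $c=\log(1/\bar\rho)>0$, so that $mc\le\gamma\le m\log(1/\rho)$. Choose an integer $k_0\ge1$ such that
$$\log(2k+2)\le\frac{\varepsilon ck}{2(1+\varepsilon)}\quad\text{for all }k\ge k_0.$$
For the stated budget, (4) and $m\le2^m$ yield
$$\Pr(\kappa\ge k)\le(p+1)(2k+2)^me^{-k\gamma}\le(p+1)\exp\Big(-k\gamma\,\frac{1+\varepsilon/2}{1+\varepsilon}\Big)\le2p^{-\varepsilon/2}.$$
Similarly,
$$\Pr(\kappa_y\ge k)\le(k+1)^{2m}e^{-kmc}\le e^{-kmc/(1+\varepsilon)}\le p^{-c/\log(1/\rho)}.$$
Both bounds tend to zero uniformly in $G$ and $m$. Theorem 1 gives correctness. It also gives the count of tests, since $k=O(\log p)$ implies $(p+1)^{k+3}=O(p^{k+3})$.

(b) Here (4) gives $\Pr(\kappa\ge k)\le(p+1)(k+1)p^{-\alpha k}$, which tends to zero because $\alpha k>1$. ∎

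### C.4 Proof of Theorem 3

We construct faithful laws whose scores reveal nothing about the hidden part of the order, unless a query nearly equals an initial segment of it.

**The graph.** Assign the ranks $1,\dots,p$ to the features by a uniformly random bijection. Let $[i]$ denote the set of features of rank at most $i$. Insert $y$ after rank $q=\lceil p/2\rceil$, and let $G$ be the complete DAG in this order. Draw the targeted ranks independently of the bijection, each with probability $\rho$. Then Assumption 3 holds.

Fix $e$. Divide $\{0,\dots,p\}$ into *bands* $\{\ell,\dots,r\}$ by starting a new band at $0$ and at each rank targeted in environment $e$. For each band, put
$$\mathcal I_\ell=\{U:[\ell]\subseteq U\subseteq[r]\}.$$
Let $\ell_y$ be the left endpoint of the band containing $q$.

Every moral graph is complete apart from $\star$. The node $\star$ is adjacent to all nodes up to and including the last target in $\mathrm{An}(S\cup\{v\})$. Separation holds exactly when $S$ contains all those nodes. With $U=S\setminus\{y\}$, this gives two rules.

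(i) $S$ separates $y$ from $\star$ if and only if $U\in\mathcal I_{\ell_y}$.

(ii) $S$ separates a feature $v$ from $\star$ if and only if $U$ and $U\cup\{v\}$ lie in a common $\mathcal I_\ell$, where $\ell\le\ell_y$ if $y\notin S$ and $\ell\ge\ell_y$ if $y\in S$.

**The laws.** For a feature set $U$ whose size lies in the band $\{\ell,\dots,r\}$, define
$$H(U)=\begin{cases}\ell+|U|&\text{if }r=\ell\text{ or }[\ell]\not\subseteq U,\\ \ell+r+1&\text{if }r>\ell\text{ and }U\in\mathcal I_\ell,\\ |U|+r+1&\text{otherwise.}\end{cases}$$
These values lie in $[2\ell,2r+1]$, so $H$ increases strictly when the size moves to the next band. Within a band, adding a feature can only keep the case or move to a later one, and the third case forces $|U|>\ell$. Thus adding a feature leaves $H$ unchanged if both sets lie in one $\mathcal I_\ell$, and increases it by at least one otherwise.

For $S\subseteq V$ and $U=S\setminus\{y\}$, define
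$$\phi(S)=\begin{cases}0&\text{if }U\in\mathcal I_{\ell_y},\\ (|U|-q)_+&\text{if }U\notin\mathcal I_{\ell_y},\ y\notin S,\\ 1+\min(|U|,q)&\text{if }U\notin\mathcal I_{\ell_y},\ y\in S,\end{cases}
\qquad h_e(S)=(q+2)H(U)+\phi(S).$$
We check every increment of $h_e$.

- Adding $y$ gives zero if $U\in\mathcal I_{\ell_y}$. Otherwise, since $p\le2q$, it gives
$$1+\min(|U|,q)-(|U|-q)_+\ge1. \tag{5}$$
- Adding a feature that increases $H$ gives at least one, since $0\le\phi\le q+1$.
- Adding a feature within $\mathcal I_{\ell_y}$ gives zero.
- Within $\mathcal I_\ell$ for $\ell<\ell_y$, all sizes are below $q$. The increment is zero if $y\notin S$ and one if $y\in S$.
- Within $\mathcal I_\ell$ for $\ell>\ell_y$, all sizes exceed $q$. The increment is one if $y\notin S$ and zero if $y\in S$.

So $h_e$ is nondecreasing and integer-valued, with values $O(p^2)$. Its zero increments are exactly the separations in (i) and (ii).

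Apply Lemma 3. By (2), $\mu_e$ vanishes exactly at the d-separations and is otherwise $\Omega(1/(mp^2))$. In particular, a node outside $T_e$ has the same conditional law given its predecessors under $P_e$ and $P_0$. Assumptions 1 and 2 follow.

Let $g=\lceil3\log p/\log(1/(1-\rho))\rceil$. In both parts $m\le p$ for large $p$. With probability at least $1-1/p$, no environment has $g$ consecutive untargeted ranks, so every band has $r-\ell<g$. Condition on targeted ranks with this property and on the algorithm's random choices. The bijection remains uniform.

**Part (b).** Call $U$ a *hit* if it belongs to $\mathcal I_{\ell_y}$ in some environment. By (2) and (5), the score $\mu_F(y\mid U)$ of a non-hit is a fixed function of $F$ and $|U|$.

Each family $\mathcal I_{\ell_y}$ has at most $2^g$ members, with sizes within $g$ of $q$. For such sizes and large $p$, Stirling's formula gives $\binom p{|U|}\ge2^p/p$. A fixed $U$ is therefore a hit with probability at most $mp\,2^{g-p}$.

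Simulate the algorithm, answering each of its $Q$ queries as a non-hit. This produces a fixed list of queries and a fixed output. If none is a hit, the true run equals the simulated run and fails. The success probability is thus at most $(Q+1)mp\,2^{g-p}$. Since $2^g=p^{O_\rho(1)}$, this is $o(1)$ when $Q\le2^p/p^C$ and $C$ is large enough.

**Part (a).** We may assume $\varepsilon<1$. Put
$$k^*=\frac{\log p}{m\log(1/\rho)},\qquad k=\lfloor(1-\varepsilon/2)k^*\rfloor.$$
Then $k\to\infty$ and $k=O(\log p)$. A window of $k$ consecutive ranks is fully targeted in all environments with probability $\rho^{mk}\ge p^{-1+\varepsilon/2}$. The first and last quarters of the ranks each contain $\Omega(p/\log p)$ disjoint windows. With probability $1-o(1)$, each quarter therefore contains a fully targeted window. Write these as $a+1,\dots,a+k$ and $b-k+1,\dots,b$.

Reveal which features have the ranks at most $a$ and the ranks above $b$. The remaining $N=b-a\ge p/2$ features are still uniformly ordered.

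The value $h_e(S)$ depends on the bijection only if the band of $|U|$ has $r>\ell$ or contains $q$. Every such band satisfies one of
$$r\le a,\qquad \ell\ge b,\qquad a+k\le\ell\le r\le b-k.$$
In the first two cases, the sets $[\ell]$ and $[r]$ are known. Now call $U$ a *hit* if, in some environment, its band is of the third kind and $[\ell]\subseteq U$. For a non-hit, all the values $h_e(U)$ and $h_e(U\cup\{y\})$ are determined by the revealed information. By (i), every invariant set is a hit.

Fix $U$ and an environment in which its band is of the third kind. Put $j=\ell-a$ and $x=r-a$, so that $k\le j\le x\le N-k$ and $x-j<g$. For $[\ell]\subseteq U$ to be possible, $U$ must contain $[a]$, and then it contains at most $x$ of the unrevealed features. These must include a uniformly random $j$-element subset. Hence
$$\Pr([\ell]\subseteq U)\le\frac{\binom xj}{\binom Nj}=\frac{\binom{N-j}{N-x}}{\binom N{N-x}}\le\min\Big\{\Big(\frac xN\Big)^j,\Big(\frac{N-j}N\Big)^{N-x}\Big\}\le\Big(\frac{i+g}N\Big)^i,$$
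where $i=\min(j,N-x)\in[k,N/2]$.

The function $i\mapsto i\log((i+g)/N)$ is convex, so its maximum on this interval is at an endpoint. The probability is therefore at most
$$\max\Big\{\Big(\frac{k+g}N\Big)^k,\Big(\frac12+\frac gN\Big)^{N/2}\Big\}=p^{-(1-o(1))k}.$$

Each query involves at most two feature sets. The simulation argument of part (b) bounds the success probability by
$$(2Q+1)\,m\,p^{-(1-o(1))k}+o(1).$$
This is $o(1)$ when $Q\le p^{(1-\varepsilon)k^*}$. ∎

**Remark.** With probability at least $\rho^2$, ranks $q$ and $q+1$ are both targeted in environment 1. Then $[q]$ is the only invariant set. Both lower bounds therefore persist conditionally on the uniqueness assumption of Wu et al.

### C.5 Proof of Theorem 4

For an affine function $f$ of $X$, let $\|f\|_e$ be its $L^2(P_e)$ norm and $\|f\|_{\hat e}$ its empirical norm in environment $e$.

We use Theorem 5.39 of Vershynin (2012). If an $n\times d$ matrix has independent isotropic rows of bounded sub-Gaussian norm, its singular values lie within $C\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-cs^2}$. Apply this to the standardized observations with a constant coordinate appended. For any fixed small $c_0>0$ and $\eta=c_0\sqrt\lambda$, the stated sample size with a large enough constant gives, with probability at least $1-\delta$,
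$$\big|\|f\|_{\hat e}^2-\|f\|_e^2\big|\le\eta\|f\|_e^2\quad\text{for all affine }f\text{ and all }e. \tag{6}$$

Fix a test. Let $f_e$ be the population regression residual and $\sigma_e=\|f_e\|_e$, and likewise for environment $0$. With $f$ ranging over functions $X_v-\beta_0-\beta^\top X_S$, put
$$\Delta^2=\min_f\big(\|f-f_0\|_0^2+\|f-f_e\|_e^2\big),\qquad\nu^2=(\sigma_0-\sigma_e)^2+\Delta^2.$$
Orthogonality of residuals gives $2\sigma_{\rm pool}^2=\sigma_0^2+\sigma_e^2+\Delta^2$. Hence
$$\tau:=\sqrt{e^{2\bar\mu}-1}=\frac{\nu}{\sqrt{2\sigma_0\sigma_e}}.$$
In particular, $\bar\mu=0$ exactly when the two Gaussian conditionals agree. The same identities hold for the empirical quantities, which we mark with hats.

On the event (6), $|\hat\sigma_e-\sigma_e|\le\eta\sigma_e$. The function $\psi=f_e-\hat f_e$ is affine in $X_S$. It is orthogonal to $\hat f_e$ empirically and to $f_e$ in the population, so
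$$\|\psi\|_{\hat e}^2=\langle\psi,f_e\rangle_{\hat e}\le\eta\|\psi\|_e\,\sigma_e.$$
Thus $\|\psi\|_{\hat e}\le2\eta\sigma_e$. The same bounds hold in environment $0$.

Since $\Delta$ is the distance from $(f_0,f_e)$ to the set of pairs $(f,f)$, it follows that
$$|\hat\Delta-\Delta|\le\eta\Delta+2\eta(\sigma_0+\sigma_e),\qquad|\hat\nu-\nu|\le\eta\nu+3\eta(\sigma_0+\sigma_e).$$
Using $\sigma_0+\sigma_e\le\nu+2\sqrt{\sigma_0\sigma_e}$, we obtain $|\hat\tau-\tau|\le C_1\eta(1+\tau)$ for a universal $C_1$.

Choose $c_0$ small enough. If $\bar\mu=0$, then $\hat\tau^2<\lambda/2$. If $\bar\mu\ge\lambda$, then $\tau^2\ge2\lambda$ and so $\hat\tau^2>\lambda$. The test accepts exactly when $\hat\tau^2<e^{\lambda/2}-1$, and this threshold lies in $[\lambda/2,\lambda]$. Every test of the exact run is therefore answered correctly, and the two runs coincide. ∎
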